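# Networks Without Community Structure Are Nearly Complete Multipartite

Claude

*Autonomous unpublished manuscript*

**Abstract** A method that never merges communities can stop only at modules that cannot be divided further. We determine the structure of such modules. Let $G$ be a simple unweighted network with $L$ links and arbitrary degrees, and let $Q_2$ be the largest modularity of a division into two parts. Let $t$ be the least number of link additions and deletions that turn $G$ into a complete multipartite graph plus isolated nodes. We prove that $t\le C_\varepsilon(LQ_2+\sqrt L)^{8/5+\varepsilon}$ for every $\varepsilon>0$. Thus modularity zero forces $t\le L^{4/5+o(1)}$, and $t=\Omega(L)$ forces modularity at least $L^{-3/8-o(1)}$. A network on $n$ nodes that cannot be split into two weak communities has $t\le n^{8/5+o(1)}$. All these exponents are optimal. The theorem also describes the modules of total degree $O(\sqrt L)$ in a partition maximizing the multiple resolution function $MQ_{1/2}$.

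**Keywords** Complex network; Community structure; Modularity; Weak community; Complete multipartite graph

## 1 Introduction

Communities are groups of nodes that are linked more strongly among themselves than to the rest of a network. They are commonly sought by maximizing the modularity of Newman and Girvan [18]. This function has a resolution limit: in a large network it may merge small, well-defined communities [10].

Xu, Wang, Zhang and Zhang [23] responded with a family of quality functions $MQ_\lambda$. Two of their theorems state that $MQ_{1/2}$ does not merge two communities in the weak sense of [19] and does not split a clique. At this finest resolution a module survives only when it is indivisible. Cliques are examples of indivisible modules. What are the others? Equivalently, which networks have no community structure at all?

The spectral form of this question is settled. The modularity matrix of a connected graph is negative semidefinite exactly when the graph is complete multipartite [5, 15]. Modularity zero is a weaker condition: it survives the deletion of any $n/2$ or fewer links from $K_n$ [16]. It can be restated as an expansion property [14], but that does not describe the graphs which satisfy it. The general lower bound on modularity in [1] needs small average degree and restrictions on the degree sequence.

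In this paper we answer the question with no assumption on degrees or density. Firstly, we bound the distance from a network to the complete multipartite graphs in terms of its modularity and its number of links. Secondly, we apply the bound to weak communities and to $MQ_{1/2}$. Thirdly, we construct networks showing that the exponents are optimal. Finally, we compare the result with recent stability theorems for cuts and eigenvalues [11, 12, 20, 22, 24], which are the closest earlier work.

## 2 Indivisible networks

Let $G$ be a simple graph with node set $V$, $L\ge1$ links, adjacency matrix $A$ and degree vector $d$. Its modularity matrix $B=A-dd^T/2L$ satisfies $B\mathbf 1=0$. For $S\subseteq V$, let $l_S$ be the number of internal links, $e_S$ the number of outgoing links and $d_S$ the total degree. Put

$$q(S)=\mathbf 1_S^TB\mathbf 1_S=2l_S-\frac{d_S^2}{2L}=\frac{4l_Sl_{V\setminus S}-e_S^2}{2L}.\tag{2.1}$$

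The last expression is Lemma 4 of [23]. The modularity of a partition is $\sum_Sq(S)/2L$, and its modified modularity is

$$MQ_\lambda=\sum_S\frac{q(S)}{2L\,l_S^\lambda}.\tag{2.2}$$

In (2.2) we admit only partitions in which every module contains a link.

The best modularity of a division into at most two parts is

$$Q_2(G)=\frac1L\max_Sq(S)=\frac1{4L}\max_{x\in\{\pm1\}^V}x^TBx.$$

The maximum modularity over all partitions is zero exactly when $Q_2=0$. A set $S$ is a *weak community* if $2l_S>e_S$. By (2.1), a division into two weak communities has positive modularity.

Call a graph *elementary* if it is a complete multipartite graph together with any number of isolated nodes. Let $t(G)$ be the least number of link additions and deletions that make $G$ elementary.

A *shift* for $G$ is a nonnegative diagonal matrix $\Theta=\mathrm{diag}(\theta_v)$ such that $A-\Theta$ has at most one positive eigenvalue. A shift remains a shift when its entries are increased or when we pass to an induced subgraph.

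We write $\circ$ for the entrywise product, $J$ for the all-ones matrix, and $\|\cdot\|_F$, $\|\cdot\|_1$ for the Frobenius and trace norms.

## 3 Theoretical results

**Theorem 1.** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that every simple network with $L\ge 1$ links satisfies*
$$t(G)\le C_\varepsilon\big(LQ_2(G)+\sqrt L\big)^{8/5+\varepsilon}.$$

We deduce this from a statement about shifts.

**Theorem 2.** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that $t(G)\le C_\varepsilon(\operatorname{tr}\Theta+\sqrt L)^{8/5+\varepsilon}$ whenever $\Theta$ is a shift for the simple network $G$.*

### 3.1 From modularity to a shift

Isolated nodes play no role here, so we remove them. Let $F=\max\{y^TBy:y\in[-1,1]^V\}$. Nodes of high degree give $B$ very negative diagonal entries, so independent rounding does not suffice to compare $F$ with $Q_2$.

**Lemma 3.** $F=O(LQ_2+\sqrt L)$.

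*Proof.* We begin with pipage rounding [2]. Given two fractional coordinates $u,v$ of $y$, move along $\pm(\mathbf 1_u/d_u-\mathbf 1_v/d_v)$ until one of them reaches $\pm1$. Choose the sign so that the linear change in $y^TAy$ is nonnegative. The move preserves $d^Ty$. It loses nothing if $u,v$ are nonadjacent, and at most $8$ otherwise.

Use nonadjacent pairs first. The remaining fractional nodes form a clique, so at most $\sqrt{2L}$ further moves leave at most one fractional coordinate. Round it randomly, preserving its mean. This proves

$$y^TBy\le4LQ_2+8\sqrt{2L}+D^2/2L\tag{3.1}$$

whenever all fractional nodes of $y$ have degree at most $D$.

Put $s=LQ_2+\sqrt L\le 3L/2$ and $D=\sqrt{Ls}\ge 4s/5$. Let $h$ have maximum degree. By (3.1) we may assume $d_h>120D$. Let $H$ be the set of *hubs*, the nodes of degree greater than $D$. Then $|H|^2\le4L/s\le4s$.

*Case 1: $d_h\le\frac67d_H$.* Let $y$ attain $F$, and let $a$ be its degree-weighted mean on $H$. Write $y-a\mathbf 1=z+w$, with $z$ supported on $H$ and $w$ outside $H$. Since $d^Tz=0$,

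$$y^TBy=z^TAz+2z^TAw+w^TBw,\qquad|z^TAz|\le16s.\tag{3.2}$$

For $v\in H$ put $r_v=(Aw)_v-cd_v$, choosing $c$ so that $\sum_Hr_v=0$. Then $z^TAw=\sum_Hy_vr_v\le\sum_H|r_v|$.

Order $H$ by decreasing $r_v/d_v$. The prefix sums of $r$ form a concave function of the prefix degree, vanishing at both ends and having maximum $\frac12\sum_H|r_v|$. Some prefix $X$ has $d_X/d_H\in[1/14,13/14]$. Set $y'=1$ on $X$ and $y'=-1$ on $H\setminus X$. By concavity,
$$\sum_Hy'_vr_v\ge\tfrac1{14}\sum_H|r_v|.$$
The degree-weighted mean $a'$ of $y'$ on $H$ has $|a'|\le6/7$. We may therefore put $y'_v=a'+w_v/14$ outside $H$. Applying (3.2) to $y'$ gives
$$y'^TBy'\ge(F-16s)/196-16s.$$
No hub is fractional in $y'$, so (3.1) gives $F=O(s)$.

*Case 2: at least $d_h/2$ neighbours of $h$ have degree one.* Let $S$ consist of all nodes except $h$ and its neighbours of degree one. Then $l_S=L-d_h$, $e_S\le2l_S$ and $e_S\le d_h/2\le l_{V\setminus S}$. By (2.1),
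$$s\ge q(S)\ge l_Sd_h/2L\ge\min(l_S,d_h)/4.$$
Hence $l_S\le4s$. For every $y\in[-1,1]^V$ we now have $y^TBy\le(y-y_h\mathbf 1)^TA(y-y_h\mathbf 1)\le8l_S$.

*There is no other case.* Otherwise the other hubs have total degree below $d_h/6$. At most $d_h/6$ nodes have degree above $12L/d_h$. So at least $d_h/6$ neighbours of $h$ have degree at most $12L/d_h$ and have a neighbour that is not a hub. Assign each of them to such a neighbour, called its centre.

Take centres in increasing order of degree per assigned node, until $j=\lceil4s\rceil$ assigned nodes are covered. Let $S$ consist of these centres and $j$ of their assigned nodes. The average degree per assigned node over all centres is at most $12L/d_h$. Therefore
$$d_S\le24jL/d_h+D\le2D,\qquad l_S\ge j/2.$$
This gives $q(S)\ge j-2s>s$, a contradiction. □

*Proof of Theorem 1 from Theorem 2.* Nemirovski, Roos and Terlaky [17] proved that, for every symmetric matrix $B$ of order $n$,
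$$\max\{\operatorname{tr}BX:X\succeq0,\ X_{vv}\le1\}\le2\ln(2n^2)\max_{y\in[-1,1]^n}y^TBy.$$
By semidefinite duality and $n\le2L$, there is a nonnegative diagonal $\Theta\succeq B$ with

$$\operatorname{tr}\Theta=O(F\log 2L).\tag{3.3}$$

Since $A-\Theta\preceq dd^T/2L$, this is a shift. Apply Lemma 3, and Theorem 2 with $\varepsilon/2$. □

**Corollary 4.** *Fix $\varepsilon,\eta,K>0$. The implied constants depend only on these numbers.*

1. *If $G$ has modularity zero, then $t(G)=O(L^{4/5+\varepsilon})$.*
2. *If $t(G)\ge\eta L$ and $L$ is sufficiently large, then $Q_2(G)\ge L^{-3/8-\varepsilon}$.*
3. *If $G$ has $n$ nodes and no division into two weak communities, then $t(G)=O((d_{\max}+\sqrt L)^{8/5+\varepsilon})=O(n^{8/5+\varepsilon})$.*
4. *If $S$ is a module of a partition maximizing $MQ_{1/2}$ and $d_S\le K\sqrt L$, then $t(G[S])=O(l_S^{4/5+\varepsilon})$.*

*Proof.* Parts 1 and 2 follow directly from Theorem 1.

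For part 3, subtract the degree-weighted mean from a vector attaining $F$ and halve the result. This gives $y\in[-1,1]^V$ with $d^Ty=0$ and $y^TAy=F/4$. Apply pipage rounding, and round the last coordinate so that $y^TAy$ does not decrease. We obtain $x\in\{\pm1\}^V$ with
$$x^TAx\ge F/4-8\sqrt{2L},\qquad|d^Tx|\le2d_{\max}.$$
Both sides of $x$ are weak communities exactly when $x^TAx>|d^Tx|$. Hence $F=O(d_{\max}+\sqrt L)$. Now use (3.3) and Theorem 2.

For part 4, put $l=l_S$ and $Q'=Q_2(G[S])$. If $Q'>0$, an optimal division of $G[S]$ has $l_1,l_2\ge1$ internal links and $e$ crossing links, with $4l_1l_2-e^2=2l^2Q'$. Since $2\sqrt{l_1l_2}+e\le l$,
$$\sqrt{l_1}+\sqrt{l_2}-\sqrt l=\frac{2\sqrt{l_1l_2}-e}{\sqrt{l_1}+\sqrt{l_2}+\sqrt l}\ge\frac23\sqrt l\,Q'.$$
Splitting $S$ thus increases $L\cdot MQ_{1/2}$ by at least $\frac23\sqrt l\,Q'-d_S^2/4L$. Optimality gives $lQ'\le K^2\sqrt l$, and Theorem 1 applies to $G[S]$. □

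### 3.2 Tools for shifts

Until the end of Section 3.4, assume that $\Theta$ is a shift and that

$$\theta_v\in\mathbb Z,\qquad1\le\theta_v\le s^{3/5},\qquad\sum_v\theta_v\le s\le L.\tag{3.4}$$

In particular $|V|\le s$. Fix $0<\varepsilon<1/5$, let $s$ be large, and put
$$b=s^{1/5},\qquad T=\lceil s^{3/5}\rceil,\qquad k=\lceil s^{4/5+\varepsilon}\rceil,\qquad\beta=s^{8/5+3\varepsilon}.$$
Let $\delta_0=1/100$, and let $\delta>0$ be a sufficiently small absolute constant. Implied constants may depend on $\varepsilon$.

Write $p(X,Y)=\mathbf 1_X^TA\mathbf 1_Y/(|X||Y|)$, $p(X)=p(X,X)$ and $\theta(X)=\sum_{v\in X}\theta_v$. Let $\bar e(X)$ count the nonadjacent pairs in $X$. Let $m(u,X)$ be the smaller of the numbers of neighbours and non-neighbours of $u$ in $X$. We use three terms.

- A node is *light* if $\theta_v\le b$.
- A nonempty set is *thick* if $\theta(X)\le\delta|X|^2$. Any set of at least $s^{2/5}$ light nodes is thick.
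- A *sparse set* is a set of $T$ light nodes with $p(X)\le\delta_0$.

The following facts also apply to induced subgraphs.

**(T1)** If $z^T(A-\Theta)z>0$, put $g=(A-\Theta)z/\sqrt{z^T(A-\Theta)z}$. Then $N=gg^T-A+\Theta\succeq0$. Otherwise $A-\Theta$ would be positive definite on a plane containing $z$.

**(T2)** If $A-\Theta=gg^T-N$ and all entries of $g$ are $O(1)$, then
$$N\circ N+N\preceq gg^T+2\,\mathrm{diag}(g)N\,\mathrm{diag}(g)+O(\theta_{\max}^2)I.$$
To see this, expand $(g_ug_v-N_{uv})^2=g_ug_v-N_{uv}$ for $u\ne v$ and discard the positive semidefinite matrix $(g_u^2g_v^2)$.

**(T3)** A symmetric matrix with at most one positive eigenvalue equals $rr^T-N$, where $N\succeq0$ and $Nr=0$. Deleting an index with $r_v^2>\eta$ leaves a matrix whose largest eigenvalue is below $|r|^2-\eta$. So after at most $|r|^2/\eta$ deletions, recomputing $r$ each time, all entries satisfy $r_v^2\le\eta$.

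**(T4)** If $j$ is an integer and a probability vector $\pi$ has entries at most $1/j$, its support contains a $j$-set $X$ with $p(X)\le\pi^TA\pi$. Indeed, $y^TAy$ is concave in each direction $\mathbf 1_u-\mathbf 1_v$, so $j\pi$ can be rounded without increasing it.

**Lemma 5.** *Let $X_1,\dots,X_4$ be thick sets, not necessarily disjoint or distinct. If $p(X_1,X_2)\ge\delta_0$ and $p(X_3,X_1),p(X_3,X_2)\le\delta$, then $p(X_3,X_4)<\delta_0$.*

*Proof.* Put $y_i=\mathbf 1_{X_i}/|X_i|$. By thickness, $y_i^T(A-\Theta)y_j$ is within $\delta$ of $p(X_i,X_j)$. Apply (T1) with $z=y_1+y_2$, for which $z^T(A-\Theta)z\ge\delta_0$. Then $g^Ty_3=O(\delta)$ and $g^Ty_4=O(1)$. Hence $y_3^TNy_3=O(\delta)$ and $y_4^TNy_4=O(1)$. Cauchy–Schwarz for $N$ gives $p(X_3,X_4)=O(\sqrt\delta)$. □

The next two lemmas find sets whose members have almost the same neighbours.

**Lemma 6.** *Every sparse set contains a set $X$ with $|X|\ge T/2$ that can be partitioned into $O(\log s)$ pieces $K$, each satisfying*
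$$\sum_{u\in V}m(u,K)=O\big(sb\,\theta(X)\log s/T\big).$$

*Proof.* Start with the sparse set as $X$. The largest eigenvalue of $A-\Theta$ on $X$ is at most $\sqrt{\delta_0}\,T=T/10$. Write this matrix as $rr^T-N'$, as in (T3). Repeatedly delete a node with $r_v^2>1/4$ or with $\theta_v>20\,\theta(X)\ln s/T$.

There are at most $2T/5$ deletions of the first kind. Each deletion of the second kind multiplies $\theta(X)$ by at most $1-20\ln s/T$, so there are at most $T/20+1$ of them. Thus $|X|\ge T/2$ at the end. Put $\theta_*=\max_X\theta_v$.

If $N'\ne0$, its top eigenvector is orthogonal to $r$. Testing (T2) on this vector gives $\|N'\|\le\|N'\|/2+O(\theta_*^2)$. Hence $\|N'\|=O(\theta_*^2)$.

Now apply (T1) to the whole network with $z=\mathbf 1$. Then $g_v=(d_v-\theta_v)/\sqrt{2L-\operatorname{tr}\Theta}$, and (3.4) gives $\operatorname{tr}N\le4s$. Partition $X$ by the sign and dyadic size of the integer $d_v-\theta_v$.

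On a piece $K$ we have $N\preceq gg^T+O(\theta_*^2)I$. So every unit vector $\xi\perp g$ supported on $K$ satisfies
$$(\xi^T(A-\Theta)\mathbf 1_u)^2=(\xi^TN\mathbf 1_u)^2=O(\theta_*^2N_{uu}).$$
Therefore the adjacency vector of $u$ on $K$ has squared distance $O(\theta_*^2(N_{uu}+1))$ from a multiple of $g$. The entries of this multiple on $K$ are either all at least $1/3$ or all at most $2/3$. It follows that $m(u,K)=O(\theta_*^2(N_{uu}+1))$. Sum over $u$ and use $\theta_*^2\le20b\,\theta(X)\ln s/T$. □

**Lemma 7.** *Let $R$ be a set of light nodes with $\bar e(R)=O(\beta)$, $|R|\ge\sqrt\beta$ and $p(R)\ge1-\delta$. For every $Z\subseteq V\setminus R$,*
$$\sum_{u\in Z}m(u,R)=O(\sqrt\beta\,|Z|+\beta).$$

*Proof.* Apply (T1) with $z=\mathbf 1_R$. All entries of $g$ are $O(1)$. For $v\in R$ put $a_v=|R|-((A-\Theta)\mathbf 1_R)_v$. These numbers lie in $[0,2|R|]$ and have sum $a=O(\beta)$, with $a\le2\delta|R|^2$. Since
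$$g_v=\frac{1-a_v/|R|}{\sqrt{1-a/|R|^2}},$$
we get $\sum_R(g_v-1)^2=O(\beta/|R|)$.

Also $\sum_v\theta_v^2\le s^{8/5}$. Hence $\|N_{RR}\|_F=O(\sqrt\beta)$ and $\|N_{ZZ}\|_F=O(|Z|+\sqrt\beta)$. Because $N\succeq0$,
$$\|N_{RZ}\|_F^2\le\|N_{RR}\|_F\|N_{ZZ}\|_F.$$
For $u\in Z$ and $v\in R$ we have $A_{uv}-g_u=g_u(g_v-1)-N_{uv}$. The claim follows from $m(u,R)\le2\sum_{v\in R}(A_{uv}-g_u)^2$. □

### 3.3 Sets without sparse subsets

The main analytic step is the following lemma, proved in Appendix A.

**Lemma 8.** *Let $c,\delta>0$, and let $n$ be sufficiently large in terms of them. Let $M\ne0$ be a real positive semidefinite matrix of order at most $n$ with $\|M\circ M-M\|_F\le n^{-c}\|M\|_F$. Then there is a complex vector $\phi$ with $\phi\phi^*\preceq M$ such that $w_v=|\phi_v|^2$ and $\mu=\sum_vw_v$ satisfy*
$$\mu\ge\frac{\|M\|_F^2}{20\operatorname{tr}M},\qquad w^T(M\circ M)w\ge(1-\delta)\mu^2.$$

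**Lemma 9.** *If a set $U$ of light nodes contains no sparse set, then $\bar e(U)=O(\beta)$.*

*Proof.* By (T4), every subset of $U$ of size at least $T$ has density above $\delta_0$. Lemma 5 then gives

$$p(Y,Y')>\delta\quad\text{for all }Y,Y'\subseteq U\text{ of size at least }T.\tag{3.5}$$

*Step 1: every $X\subseteq U$ with $|X|\ge k$ has $p(X)=1-o(1)$.* We adapt the eigenvalue recursion of [12]. Put $n=|X|$ and apply (T1) on $X$ with $z=\mathbf 1_X$. The entries of $g$ are $O(1)$.

Let $N_r$ be the part of $N$ belonging to its $r$ largest eigenvalues, with $N_r=N$ for $r\ge n$. Put $\sigma(r)=\operatorname{tr}N_r/n=O(b)$. The matrix $N_r\circ N_r\preceq N\circ N$ has rank at most $r^2$ and trace at least $n\sigma(r)^2$. Summing the $r^2$ largest eigenvalues in (T2) gives
$$\sigma(r)^2=O\big(1+\sigma(r^2)+b^2r^2/n\big).$$

Let $r$ attain $C=\max_r\sigma(r)/r^{(1-\varepsilon)/2}$. If $r^{(1-\varepsilon)/2}\ge b$, then $C=O(1)$. Otherwise $b^2r^{1+\varepsilon}\le b^{4/(1-\varepsilon)}\le n$, and the recursion gives $C^2=O(1+C)$. In both cases the $r$-th eigenvalue of $N$ is $O(nr^{-(1+\varepsilon)/2})$ for every $r$.

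For any fixed $\eta>0$, the matrix $A_{XX}$ is therefore within $\eta n$, in Frobenius norm, of a matrix of bounded rank. Project the rows of $A_{XX}$ onto the row space of that matrix. Partition the projections into $O_\eta(1)$ cells of diameter at most $\eta\sqrt n$. If $E$ averages over cells, then $\|A_{XX}-EA_{XX}\|_F\le2\eta n$. By symmetry, $\|A_{XX}-EA_{XX}E\|_F\le4\eta n$.

Cells smaller than $T$ contain $o(n)$ nodes in total. By (3.5), each nonadjacent pair of nodes in the other cells contributes at least $\delta^2$ to the squared error. Thus $1-p(X)\le16\eta^2/\delta^2+o(1)$. As $\eta$ is arbitrary, Step 1 follows.

*Step 2: deleting $O(\sqrt{\bar e(U)})$ nodes leaves a set $R$ with $\bar e(R)\le\beta$.* On $U$, the matrix $M_0=J-A+\Theta$ has at most one negative eigenvalue, and that eigenvalue is at least $-\sqrt{2\bar e(U)}$. Apply (T3) to $-M_0$. After at most $\sqrt{2\bar e(U)}/\delta$ deletions we have, on the remaining set $R$,
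$$M=M_0+\psi\psi^T\succeq0,\qquad M\psi=0,\qquad\psi_v^2\le\delta.$$

Put $\nu=|\psi|^2$. Suppose $\nu\ge k$, and let $\pi_v=\psi_v^2/\nu$. Since $M_0\circ M_0-M_0$ is diagonal with entries $O(b^2)$,
$$0\le\psi^T(M\circ M)\psi\le-\nu^2+O(b^2\nu)+2\nu^2(1-\pi^TA\pi)+\delta\nu^2.$$
Thus $\pi^TA\pi\le3/4$, and (T4) contradicts Step 1. Hence $\nu<k$.

Suppose $\bar e(R)>\beta$. Then $\|M\|_F^2\ge\beta$ and $\operatorname{tr}M\le3s$, whereas
$$\|M\circ M-M\|_F^2=O\Big(\nu^2+\sum_R\theta_v^4\Big)=O(k^2+b^3s)=O(s^{-\varepsilon}\beta).$$
Lemma 8 supplies $w$ with $\mu\ge\beta/(60s)$.

Put $M_2=M\circ M$. Its diagonal entries are $O(b^2)$, and its other entries are at most $1-A_{uv}+3\delta$. The Schur product theorem gives $ww^T\preceq M_2$. Let $z$ keep the entries of $w$ that exceed $2$ and be zero elsewhere. Then $\sum z_v\le|z|^2/2$ and
$$|z|^4\le z^TM_2z\le(1+3\delta)\Big(\sum z_v\Big)^2+O(b^2)|z|^2.$$
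So $|z|^2=O(b^2)=o(\mu)$. The diagonal therefore contributes $o(\mu^2)$ to $w^TM_2w$, and $w^TAw\le5\delta\mu^2$.

Normalize $w-z$ to a probability vector $\pi$. Its entries are at most $3/\mu\le1/T$, and $\pi^TA\pi\le6\delta$. By (T4), $U$ contains a sparse set, a contradiction.

*Step 3: conclusion.* Put $Z=U\setminus R$ and $e=\bar e(U)$, so $|Z|=O(\sqrt e)$. Step 1 gives $\bar e(Z)\le k^2+o(e)$.

If Lemma 7 does not apply to $R$, then $|R|=O(\sqrt\beta)$, and there are $O(\sqrt{\beta e})$ pairs between $R$ and $Z$. Suppose it applies. By (3.5), fewer than $T$ nodes $u\in Z$ have $p(u,R)\le\delta$. Every other $u\in Z$ has at most $m(u,R)/\delta$ non-neighbours in $R$.

Since $Ts=O(\beta)$, both cases give $e=O(\beta+\sqrt{\beta e})+o(e)$. Hence $e=O(\beta)$. □

### 3.4 Assembling the multipartite graph

**Lemma 10.** *Under (3.4), $t(G)=O(\beta)$.*

*Proof.* While the unused light nodes contain a sparse set, remove the subset $X$ given by Lemma 6. Call its pieces of size at least $s^{2/5}$ *classes*. The smaller pieces contain $O(s^{4/5}\log s)$ nodes in total.

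By Lemma 9, the final set of unused light nodes has $O(\beta)$ nonadjacent pairs. If Lemma 7 applies to it, make it one more class $R$. Otherwise it has $O(\sqrt\beta)$ nodes.

All classes are thick. At most $s^{4/5}$ nodes are not light, so the set $Z$ of nodes outside the classes has size $O(\sqrt\beta)$. Lemmas 6 and 7 give

$$\sum_{K\ne R}\sum_{u\in V}m(u,K)+\sum_{u\in Z}m(u,R)=O(\beta),\tag{3.6}$$

where terms involving $R$ are omitted if there is no such class.

*Void classes.* Call a class $K$ *void* if $p(K,Y)<\delta_0$ for every thick $Y$. The class $R$ is not void. For a void $K$, the nodes $u$ with $p(u,K)\ge1/2$ do not form a thick set, so there are $O(\sqrt s)$ of them. By (3.6), making all nodes of void classes isolated costs $O(\beta)$. Let $V'$ be the union of the other classes.

*The graph on $V'$.* Replace each pair of classes, including a class paired with itself, by all links or no links according to the majority. Call the result $G'$. We claim that this costs $O(\beta)$.

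For $K,K'\ne R$ and $p=p(K,K')$, subadditivity of variance on $K\times K'$ gives
$$p(1-p)|K||K'|\le\sum_{u\in K}m(u,K')+\sum_{u\in K'}m(u,K).$$
For a nonvoid $K\ne R$, fewer than $T$ nodes $v\in R$ have $p(v,K)\le\delta$. Otherwise these nodes would form a set of density above $\delta_0$, and Lemma 5 would make $K$ void. So at most $T|K|+\sum_{v\in R}m(v,K)/\delta$ pairs between $K$ and $R$ are nonadjacent. Together with (3.6) and $\bar e(R)=O(\beta)$, this proves the claim.

Call a pair of nodes in $V'$ *clear* if the density between their classes is at most $\delta$ or at least $1-\delta$. The same estimates show that $O(\beta)$ pairs are unclear. By Lemma 5, every triple spanning exactly one link in $G'$ contains an unclear pair.

The pivoting theorem of Ailon, Charikar and Newman [3], applied to the complement, says the following. If $j$ pairs meet all triples spanning exactly one link, then at most $3j$ edits make the graph complete multipartite. We obtain a complete multipartite graph $G''$ on $V'$ at cost $O(\beta)$.

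Call a pair *sound* if it is clear and $G'$, $G''$ agree on it. Let $\beta'=O(\beta)$ be the number of unsound ordered pairs.

*Inserting $Z$.* The pairs inside $Z$ cost $O(\beta)$ however they are edited. For $u\in Z$, let $S_u$ and $Y_u$ be the unions of the nonvoid classes with $p(u,K)\le\delta$ and $p(u,K)\ge1-\delta$, respectively. By (3.6), at total cost $O(\beta)$ we may regard $u$ as joined to all of $Y_u$, to none of $S_u$, and to the rest of $V'$ in any way we choose.

Let $P$ be a part of $G''$ containing the most nodes of $S_u$. We can isolate $u$, put it in $P$, or give it a new part. The best choice costs at most $2c_u$, where
$$c_u=\min\Big\{|Y_u|,\ \max\big\{|S_u\setminus P|,\ \min(|S_u\cap P|,|Y_u\cap P|)\big\}\Big\}.$$
Nodes with $c_u^2\le2\beta'$ cost $O(\beta)$ together. Let $Z'$ be the set of the other nodes. Each $u\in Z'$ has at least $c_u^3/2$ *witnesses* $(x,x',y)$ of one of two types:

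1. $x,x'\in S_u$ and $y\in Y_u$, where $xx'$ is sound and adjacent in $G''$;
2. $x\in S_u$, $x'\in V'$ and $y\in Y_u$, where $xy$ is sound and nonadjacent in $G''$.

Indeed, if $|S_u\setminus P|\ge c_u$, every node of $S_u$ has at least $c_u$ neighbours in $S_u$ in $G''$, which gives type 1. Otherwise $S_u\cap P$ and $Y_u\cap P$ give type 2.

Fix a triple and a type, and let $W$ be the set of nodes that it witnesses. No subset $W'\subseteq W$ is thick. For type 1, Lemma 5 would give density below $\delta_0$ between $W'$ and the class of $y$. For type 2, it would make the class of $x$ void.

Thus the $j$-th smallest $\theta_u$ in $W$ exceeds $\delta j$, and $\sum_W1/\theta_u=O(\log s)$. Summing over triples gives $\sum_{Z'}c_u^3/\theta_u=O(s^3\log s)$. By Hölder's inequality,
$$\sum_{Z'}c_u\le\Big(\sum_{Z'}\frac{c_u^3}{\theta_u}\Big)^{1/3}s^{1/3}|Z|^{1/3}=O(s^{4/3}\beta^{1/6}\log s)=O(\beta).\qquad\square$$

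### 3.5 Proof of Theorem 2

Put $s=\operatorname{tr}\Theta+\sqrt L$. We may assume that $s$ is large.

Suppose first that $G$ has $O(s)$ nodes. Raise each $\theta_v$ to a positive integer and enlarge $s$ by a constant factor. Isolate and discard the nodes with $\theta_v>s^{3/5}$, at cost $O(s^{7/5})$. If fewer than $s$ links remain, delete them. Otherwise Lemma 10 applies. Hence

$$t(G)=O(s^{8/5+\varepsilon})\quad\text{if }|V|=O(s).\tag{3.7}$$

We reduce the general case to this one.

*Almost all nodes form an independent set.* The graphs $2K_2$, $P_4$ and the triangle with a pendant link all have second eigenvalue above $1/4$. So none of them is induced on $V_0=\{v:\theta_v<1/4\}$. A graph without these three induced subgraphs is elementary: it has at most one nontrivial component, and a shortest path joining the two pieces of an induced $K_2+K_1$ would produce one of the last two graphs.

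Let $I$ consist of the isolated nodes and a largest part of $G[V_0]$. Every node of $V_0\setminus I$ has degree at least $|V_0\setminus I|$, so there are at most $\sqrt{2L}$ such nodes. Thus $U=V\setminus I$ has $O(s)$ nodes.

*Almost all nodes of $I$ are isolated or twins.* Let $E$ be the $U\times I$ block of $A$. Temporarily raise $\Theta$ to $1$ on $I$ and take a Schur complement. This shows that $(A-\Theta)_{UU}+EE^T$ has at most one positive eigenvalue.

The negative part of $(A-\Theta)_{UU}$ has trace at most $|U|+\operatorname{tr}\Theta=O(s)$, and it dominates $EE^T$ on some hyperplane. So the columns of $E$ have total squared distance $O(s)$ from one line. Write the squared distance of a nonzero column as $\eta_vd_v$. Let $S$ be the neighbourhood of a node minimizing $\eta_v$. (If all columns vanish, (3.7) suffices.)

For a node $v\in I$ with nonempty neighbourhood $\Gamma_v$, the triangle inequality for angles gives
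$$\frac{|\Gamma_v\cap S|^2}{|\Gamma_v||S|}\ge1-4\eta_v.$$
If $\eta_v<1/8$, this implies $|\Gamma_v\triangle S|\le12\eta_vd_v$. Consequently $\Gamma_v\ne S$ forces $\eta_vd_v\ge1/12$ in all cases. Apart from isolated nodes, we therefore have $V=V_1\cup I_0$, where $|V_1|=O(s)$ and every node of $I_0$ has neighbourhood exactly $S\subseteq V_1$. By (3.7) we may assume $|I_0|\ge s$.

*Restoring the twins.* Keep $\lceil s\rceil$ nodes of $I_0$. By (3.7), the resulting graph becomes elementary after $t_1=O(s^{8/5+\varepsilon})$ edits. Some retained twin $z$ then has a neighbourhood $S'$ in $V_1$ with $|S\triangle S'|\le t_1/s$.

Suppose $S\cap S'\ne\emptyset$. Restrict the edited graph to $\{z\}\cup(V_1\setminus(S\triangle S'))$. Insert $S'\setminus S$ as isolated nodes and $S\setminus S'$ as singleton parts. Now $z$ has neighbourhood $S$, and we replace it by all of $I_0$. The total cost is $O(t_1)$.

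Suppose $S\cap S'=\emptyset$, so that $|S|\le t_1/s$. Put $W=V_1\setminus S$ and choose $u\in S$. The form $A-\Theta$ is not positive definite on the span of $\mathbf 1_u+\mathbf 1_{I_0}$ and $\mathbf 1_W$. Hence $s(2l_W-s)\le|W|^2$, which gives $l_W=O(s)$. Deleting all links inside $V_1$ costs $O(s+t_1)$ and leaves an elementary graph. □

## 4 Extremal networks

We now show that the exponents cannot be improved. The starting point is a variant of the graphs obtained from de Caen's equiangular lines [9], which are also the extremal examples in [12, 20].

**Theorem 11.** *Let $D$ be a sufficiently large power of $4$, and put $k=D^2/2$. For every $n\ge k$ there is a network on $n$ nodes with $L=\Theta(n^2)$, $t=\Theta(k^2)$ and maximum modularity $O(k^{5/4}/L)$. If $n\ge64k\sqrt D$, its maximum modularity is zero.*

*Proof.* There are $D/2$ orthonormal bases of $\mathbb R^D$ such that vectors from different bases have inner product $\pm D^{-1/2}$ [7]. Form a graph $H$ on these $k$ vectors by joining the pairs with negative inner product. Their Gram matrix $\Gamma$ has norm $D/2$, and
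$$2A_H=J-J_0-\sqrt D\,(\Gamma-I),$$
where $J_0$ is block diagonal with one all-ones block per basis. Put $\kappa=\sqrt D$ and $\bar A=J-I-A_H$. Then
$$\|A_H-J/2\|=o(k),\qquad\bar A\succeq J/2-\kappa I.$$

An elementary graph on $k$ nodes contains an independent set of size at least $k/4$, or two completely joined sets of that size. In $H$ all such sets and pairs have density $1/2+o(1)$. Thus $t(H)=\Omega(k^2)$. Form $G$ by adding $n-k$ nodes, each adjacent to all other nodes. Then $t(G)=\Theta(k^2)$.

For $S\subseteq V$, put $p=|S|/n$, $j=|S\cap V(H)|$ and $z=\mathbf 1_S-p\mathbf 1$. Let $z_H$ be the restriction of $z$ to $H$. Then

$$q(S)\le z^TAz=-|z|^2-z_H^T\bar Az_H,\tag{4.1}$$

$$z_H^T\bar Az_H\ge\max\Big\{-2pjk,\ \tfrac12(j-pk)^2-\kappa(j+p^2k)\Big\}.\tag{4.2}$$

Summing $q(S)\le\kappa(j+p^2k)$ over a partition bounds its modularity by $\kappa k/L$.

Now let $n\ge64\kappa k$. Since $q(S)=q(V\setminus S)$, we may assume $p\le1/2$, so that $|z|^2\ge pn/2$. There are three cases.

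- If $j\le16\kappa$, the first bound in (4.2) is at least $-pn/2$.
- If $j\le2pk$, the second is at least $-3\kappa pk\ge-pn/2$.
- Otherwise the second is at least $j^2/8-2\kappa j\ge0$.

In each case (4.1) gives $q(S)\le0$. □

Taking $n=k$ gives $t=\Theta(L)$ and modularity $O(L^{-3/8})$. Taking $n=64k\sqrt D$ gives modularity zero, and hence no division into weak communities, with $t=\Theta(L^{4/5})=\Theta(n^{8/5})$. For all $n$ between these values, $t=\Omega((LQ_2+\sqrt L)^{8/5})$. So the exponents in Theorem 1 and in parts 1–3 of Corollary 4 are optimal.

## 5 Discussion

Agdur, Kamčev and Skerman [1] proved that modularity is $\Omega(\bar d^{-1/2})$ when the average degree is $\bar d=o(n^{1/10})$, the maximum degree is $o(n)$, and nodes of degree $O(\bar d)$ carry a fixed fraction above one half of the total degree. Their bound is stronger than ours in that range. Theorem 1 covers every degree sequence and identifies the obstruction.

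The closest structural results concern cuts and eigenvalues. Räty, Sudakov and Tomon [20] studied positive discrepancy, which compares a graph with a uniform null model. Jin, Milojević, Tomon and Zhang [12] showed that a regular graph with second eigenvalue at most $n^{1/4-\varepsilon}$ is within $o(n^2)$ edits of a Turán graph. They derived this from a theorem on the least eigenvalue and disjoint unions of cliques. Janzer, Tomon and Yip [11] proved that graphs at distance $\Omega(n^2)$ from unions of cliques have MaxCut surplus $n^{5/4-o(1)}$. Further results on cliques, polynomial closeness and discrepancy appear in [22, 24].

We owe several ideas to this line of work: semidefinite relaxation combined with entrywise products, the recursion in Step 1 of Lemma 9, and the plan of removing large homogeneous sets.

Modularity with arbitrary degrees raises two further difficulties. A few hubs can dominate the null model, and the number of nodes can be much larger than $LQ_2+\sqrt L$. Sections 3.1 and 3.5 handle these. In addition, complementation leaves one negative eigenvalue uncontrolled, so bounds on the least eigenvalue do not apply directly. Sections 3.2–3.4 work with this extra eigenvalue. As a by-product, Theorem 2 with $\Theta=n^\gamma I$ shows that any graph, regular or not, with second eigenvalue at most $n^\gamma$, where $\gamma\ge0$, has $t\le n^{8(1+\gamma)/5+o(1)}$.

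Some restriction on hubs is necessary in Corollary 4(3). The windmill, made of triangles sharing one node, has no division into two weak communities although $t=\Omega(L)$; compare [14]. We do not know whether the $\varepsilon$ in Theorem 1 can be removed.

## 6 Conclusions

A simple network with $L$ links and modularity zero is within $L^{4/5+o(1)}$ edits of a complete multipartite graph plus isolated nodes. Beyond that threshold, distance $t$ forces a division of modularity at least $t^{5/8-o(1)}/L$. Both exponents are optimal. In particular, the modules that $MQ_{1/2}$ finds at or below the resolution scale of modularity are nearly of this form, with cliques as one special case.

## Appendix A: proof of Lemma 8

The hypothesis yields an isometry that approximately copies the Gram vectors of $M$, in an averaged sense. We find one vector that it nearly sends to a tensor square. The approach is suggested by the no-broadcasting theorem [4], the description of orthogonal bases by copying maps [8], and entropy proofs of de Finetti theorems [6].

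A density matrix is a positive semidefinite matrix of trace one. Its entropy is $S(\sigma)=-\operatorname{tr}\sigma\ln\sigma$, and its marginals are its partial traces. We use three standard inequalities [21], for matrices of order at most $n$.

- Powers–Størmer: $\|P^{1/2}-R^{1/2}\|_F^2\le\|P-R\|_1$ for $P,R\succeq0$.
- Fannes–Audenaert: $|S(\sigma)-S(\sigma')|\le x\ln n+2\sqrt x$, where $x=\frac12\|\sigma-\sigma'\|_1$.
- Pinsker: $S(\mathbb E\sigma)-\mathbb ES(\sigma)\ge\frac12\mathbb E\|\sigma-\mathbb E\sigma\|_1^2$ for a random density matrix $\sigma$.

We also use a theorem of Lin, Kim and Hsieh [13, Theorem 2]. For positive definite density matrices $\rho_{AB}$ and $\sigma_{BC}$, with identity factors understood,

$$\ln\rho_{AB}-\ln\rho_A+\ln\sigma_{BC}-\ln\sigma_C\preceq0.\tag{A.1}$$

Finally, for Hermitian $P,R$ with orthonormal eigenpairs $(p_i,u_i)$ and $(r_j,v_j)$,

$$\Big\|\sum_af_a(P)g_a(R)\Big\|_F^2=\sum_{i,j}\Big|\sum_af_a(p_i)g_a(r_j)\Big|^2|\langle u_i,v_j\rangle|^2.\tag{A.2}$$

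Call a quantity *negligible* if it is $O(n^{-c'})$ for some $c'>0$ depending only on $c$. Write $\approx$ for a negligible difference. We identify matrices with tensors of order two.

**Step 1: the isometry.** Let $H$ be the complex space on which $M$ acts. Put $M_2=M\circ M$ and $x_v=M^{1/2}\mathbf 1_v$. The vectors $x_v\otimes x_v$ have Gram matrix $M_2$. Hence there is an isometry $\Delta$ from $H$ into the symmetric part of $H\otimes H$ with $x_v\otimes x_v=\Delta M_2^{1/2}\mathbf 1_v$. Thus
$$\sum_vx_v^{\otimes3}=(\Delta\otimes I)(M_2^{1/2}M^{1/2}),\qquad\sum_vx_v^{\otimes4}=(\Delta\otimes\Delta)M_2.$$

Define unit tensors
$$\omega_2=M/\|M\|_F,\qquad\omega_3=(\Delta\otimes I)\omega_2,\qquad\omega_4=(\Delta\otimes\Delta)\omega_2.$$
By (A.2) and $|\sqrt{pr}-r|\le|p-r|$, both $\omega_3$ and $\omega_4$ are within $n^{-c}$ of fully symmetric tensors.

Put $\rho=M^2/\|M\|_F^2$. Let $\Phi(X)$ be the marginal of $\Delta X\Delta^*$ on either factor. Comparing the first and last marginals of $\omega_3$ gives

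$$\|\Phi(\rho)-\rho\|_1=O(n^{-c}).\tag{A.3}$$

Call a linear map $E$ on $H$ *small* if $\|E\|=O(\log n)$ and $\|E\rho^{1/2}\|_F=|(E\otimes I)\omega_2|$ is negligible.

Let $\Gamma=(I\otimes\Delta)\Delta$. Since $\omega_3$ is nearly symmetric, $(\Gamma\otimes I)\omega_2=(I\otimes\Delta\otimes I)\omega_3$ is negligibly far from a permutation of $\omega_4$. Therefore

$$(I-\mathrm{Sym})\Gamma\text{ is small},\tag{A.4}$$

where $\mathrm{Sym}$ projects onto the symmetric tensors of order three.

**Step 2: the isometry nearly preserves eigenvalues.** Put $\kappa=n^{-3}$ and $\ell=\ln(\rho+\kappa I)$. If $\sigma\succeq\kappa I$ and $\|\sigma-\rho\|_1\approx0$, then $\ln\sigma-\ell$ is small. This follows from (A.2), Powers–Størmer and the scalar bound
$$|\ln p-\ln r|\sqrt r=O(\log n)\,|\sqrt p-\sqrt r|\qquad(\kappa\le p,r\le3).$$
In particular $\ell_2-\ell$ is small, where $\ell_2=\ln(M_2^2/\|M\|_F^2+\kappa I)$.

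Let $\tau=\Delta\rho\Delta^*+\kappa I$ on $H\otimes H$, and let $\tau'$ be either of its marginals. By (A.3), $\ln\tau'-\ell$ is small. Also $(\ln\tau)\Delta=\Delta\ell$.

Let $a_i$ be the result of applying $\ell$ to factor $i$ of $\omega_4$. Let $b_{ij}$ be the result of applying $\ln\tau$ to factors $i,j$. By (A.3) and near symmetry, each of these vectors has inner product $\approx\operatorname{tr}\rho\ell$ with $\omega_4$.

Inequality (A.1) is unchanged by rescaling the matrices. For distinct $i,j,k$ it gives
$$W=(\ln\tau')_i+(\ln\tau')_k-(\ln\tau)_{ij}-(\ln\tau)_{jk}\succeq0.$$
We have $\|W\|=O(\log n)$ and $\langle\omega_4,W\omega_4\rangle\approx0$. Hence $W\omega_4\approx0$, that is,
$$a_i+a_k\approx b_{ij}+b_{jk}.$$
The three such relations on a triple give $b_{ij}\approx a_k$. Because there are four factors, all the $a_i$ and $b_{ij}$ are then nearly equal. In particular $a_1\approx b_{12}$, and so

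$$(\ell\otimes I)\Delta-\Delta\ell_2\text{ is small}.\tag{A.5}$$

**Step 3: an entropy argument.** For a unit vector $f$, put $\sigma(f)=\Phi(ff^*)$. Regard $\Delta f$ as a symmetric matrix, and put $u_g=(\Delta f)g$ for a standard complex Gaussian vector $g$. Then $\mathbb Eu_gu_g^*=\sigma(f)$.

Define a random unit vector $f'=u_g/|u_g|$, drawing $g$ from the Gaussian law weighted by $|u_g|^2$. Then $\mathbb Ef'f'^*=\sigma(f)$ and $\mathbb E\sigma(f')=\Phi(\sigma(f))$. Put
$$D(f)=\mathbb E\|\sigma(f')-\Phi(\sigma(f))\|_1.$$

Start from a random unit eigenvector $f_0$ of $\rho$ with $\mathbb Ef_0f_0^*=\rho$, and iterate $f_{j+1}=f_j'$ for $j<\lceil n^{c/2}\rceil$. The map $\Phi$ does not increase trace distances. So (A.3) gives $\|\mathbb Ef_jf_j^*-\rho\|_1\approx0$ throughout. Hence $\mathbb E|Ef_j|^2$ is negligible, uniformly in $j$, for each of our small maps $E$.

The first two marginals of $\Gamma f$ are $\sigma(f)$ and $\Phi(\sigma(f))$. By (A.4) and Fannes–Audenaert, their entropies at $f=f_j$ differ negligibly in expectation. Pinsker's inequality now gives
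$$\mathbb ES(\sigma(f_j))-\mathbb ES(\sigma(f_{j+1}))\ge\tfrac12\mathbb ED(f_j)^2-\text{negligible}.$$
Entropy lies in $[0,\ln n]$. Summing over $j$ shows that $\mathbb ED(f_j)^2\approx0$ for some $j$.

Let $\Pi$ project onto the eigenvalues of $M$ that are at most $\mu_0=\|M\|_F^2/(10\operatorname{tr}M)$. Then $\operatorname{tr}\Pi\rho\le1/10$. By Markov's inequality, some outcome $f$ of $f_j$ satisfies

$$D(f)\approx0,\qquad(\ell\otimes I)\Delta f\approx\Delta\ell_2f,\qquad\ell f\approx\ell_2f,\qquad|\Pi f|^2\le\tfrac12.\tag{A.6}$$

**Step 4: $\Delta f$ is nearly a square.** Fix this $f$, and write $D=D(f)$ and $\chi=\Phi(\sigma(f))$. Expectations in this step use the unweighted Gaussian law. The symmetric matrices $Z_g=\Delta u_g$ depend linearly on $g$ and satisfy
$$\mathbb E\|Z_gZ_g^*-|u_g|^2\chi\|_1=D.$$

Let $g'$ be an independent copy of $g$. Each $g_\zeta=(g+\zeta g')/\sqrt2$ with $\zeta^4=1$ is standard Gaussian, and $Z_gZ_{g'}^*=\frac12\sum_\zeta\zeta Z_{g_\zeta}Z_{g_\zeta}^*$. Therefore
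$$\mathbb E\|Z_gZ_{g'}^*\|_1\le\mathbb E|\langle u_g,u_{g'}\rangle|+2D.$$

For a lower bound, put $P_g=(Z_g^*Z_g)^{1/2}$. Since $Z_g$ is symmetric, $P_g^2$ is the complex conjugate of $Z_gZ_g^*$. Powers–Størmer gives $\mathbb E\|P_g-|u_g|\bar\chi^{1/2}\|_F\le\sqrt D$. Thus
$$\mathbb E\|Z_gZ_{g'}^*\|_1\ge\mathbb E\operatorname{tr}P_gP_{g'}=\|\mathbb EP_g\|_F^2\ge(\mathbb E|u_g|)^2-2\sqrt D.$$

Put $X=|u_g||u_{g'}|$ and $Y=|\langle u_g,u_{g'}\rangle|\le X$. The two bounds give $\mathbb E(X-Y)\approx0$. Gaussian moments give $\mathbb EX^3=O(1)$, so
$$1-\operatorname{tr}\sigma(f)^2=\mathbb E(X^2-Y^2)\le\big(4\,\mathbb E(X-Y)\,\mathbb EX^3\big)^{1/2}\approx0.$$
Hence $\Delta f$ is nearly of rank one. It is symmetric, so $\Delta f\approx h\otimes h$ for a unit vector $h$.

**Step 5: the weights.** By (A.6) and the symmetry of the range of $\Delta$, we have $\ell h\otimes h\approx h\otimes\ell h$. With $\alpha=\langle h,\ell h\rangle$, it follows that
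$$\ell h\approx\alpha h,\qquad\ell_2f\approx\alpha f,\qquad\ell f\approx\alpha f.$$
In each of these three relations, the vector has negligible weight on eigenvalues outside $[\alpha-1/\ln n,\ \alpha+1/\ln n]$.

Put $\mu_1=e^{\alpha/2}\|M\|_F$. Since $|\Pi f|^2\le1/2$, we have $\mu_1\ge(1-o(1))\mu_0$. In particular $e^\alpha=\Omega(1/n)\gg\kappa$. The eigenvalues of $M$ and $M_2$ belonging to the interval above are therefore $(1+o(1))\mu_1$.

Project $h$ onto these eigenspaces of $M$, which changes it negligibly, and put $\phi=M^{1/2}h$. Then $\phi\phi^*\preceq M$ and
$$\mu=|\phi|^2=(1+o(1))\mu_1\ge\mu_0/2.$$
Moreover $\phi\circ\phi=M_2^{1/2}\Delta^*(h\otimes h)$ and $\Delta^*(h\otimes h)\approx f$. The entries of $M_2$ are nonnegative, so
$$w^TM_2w\ge(\phi\circ\phi)^*M_2(\phi\circ\phi)=|M_2\Delta^*(h\otimes h)|^2\ge(1-o(1))\mu^2.\qquad\square$$
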